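# A Short Proof of the Minimax Pointwise Redundancy Asymptotics for Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Szpankowski and Weinberger used tree generating functions and the saddle point method to expand the minimax pointwise redundancy of memoryless models in three regimes of the alphabet size $m$ and the sequence length $n$. We give a short real-variable proof of their theorem, error terms included. The Shtarkov sum is a moment of a shifted gamma variable. After a linear substitution, one pointwise inequality compares it with a ratio of gamma functions. The resulting estimate is uniform in $n$, and the three regimes are Taylor expansions of it. We also reprove their second theorem, on models with some probabilities fixed, and answer the two questions they left open about it.**

***Index Terms*—Abel identities, binomial sums, gamma distribution, large alphabet, minimax pointwise redundancy, Shtarkov sum.**

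## I. Introduction

A universal code competes, on each individual sequence, with the model that fits that sequence best. The excess code length is its *pointwise redundancy*, and the smallest achievable worst case is the *minimax* pointwise redundancy. Shtarkov [12] showed that, if code lengths need not be integers, this quantity is the logarithm of the sum of the maximum-likelihood probabilities of all sequences. For the family $\mathcal M_0$ of memoryless models on an alphabet $\mathcal A$ of size $m$, and for sequences of length $n$, it is $d_{n,m}=\log D_{n,m}$, where

$$D_{n,m}=\sum_{k_1+\cdots+k_m=n}\binom{n}{k_1,\ldots,k_m}\prod_{i=1}^m\left(\frac{k_i}{n}\right)^{k_i}.\tag{1}$$

Throughout, $\log$ is binary, $\ln$ is natural, $0^0=1$, and $D_{0,m}=1$.

Szpankowski [14] expanded $d_{n,m}$ for constant $m$. For growing $m$, Orlitsky and Santhanam [8] found the leading term when $m=o(n)$ or $n=o(m)$, and the order of growth when $m=\Theta(n)$. The main theorem of Szpankowski and Weinberger [15] gives precise expansions in all three regimes. Their proof, the only one of the full statement that we know, applies the saddle point method to a contour integral involving the tree function. Acharya *et al.* [1] and Yang and Barron [16] later gave real-variable arguments based on Poisson sampling. These concern the main terms and do not reach the precision of [15].

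In this paper we prove the full theorem from the identity

$$D_{n,m}=\mathbf E\left[(1+X/n)^n\right],$$

where $X$ has the gamma distribution with shape $m-1$. The identity is classical in another notation. Expanded in moments, it is a case of the multinomial Abel identity of Hurwitz [11, p. 25]. Mononen and Myllymäki [7] used the resulting single sum to compute $D_{n,m}$ quickly, and the cases $m=2,3$ appear in the proofs of Lacasse's identity by Younsi [17], Sun [13], and Prodinger [10]. Treating rising factorials as moments is a standard umbral device [4]. Our contribution is the short passage from this identity to the asymptotics. The integrand is positive and elementary, and a single comparison serves for every ratio $m/n$.

The same representation handles the family $\widetilde{\mathcal M}_0$ of [15], in which some symbol probabilities are known.

Section II proves the identity and lists the standard facts we use. Section III states and discusses the theorems, and Section IV proves them.

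## II. Background

Let $X_m$ be a sum of $m-1$ independent exponential variables of mean one. Thus $X_1=0$, and for $m\ge2$ the density of $X_m$ is $x^{m-2}e^{-x}/\Gamma(m-1)$ on $x>0$.

*Lemma 1:* For all integers $n,m\ge1$,

$$D_{n,m}=\mathbf E\left[(1+X_m/n)^n\right].\tag{2}$$

*Proof:* Let $\xi$ be exponential of mean one and independent of $X_m$. The $j$th finite difference of $x^j$ is $j!=\mathbf E[\xi^j]$. Expanding in powers of $y$ therefore gives Cauchy's formula [11, p. 21]:

$$\sum_{k=0}^n\binom nk k^k(y-k)^{n-k}=\sum_{j=0}^n\binom nj y^{n-j}\sum_{k=0}^j\binom jk(-1)^{j-k}k^j=\mathbf E\left[(y+\xi)^n\right].\tag{3}$$

We show by induction on $m$ that $W_{n,m}:=n^nD_{n,m}$ equals $\mathbf E[(n+X_m)^n]$ for all $n\ge0$. This is clear for $m=1$. Separating the last count in (1), and using (3) with $y=n+X_m$, we get

$$W_{n,m+1}=\sum_{k=0}^n\binom nk k^kW_{n-k,m}=\mathbf E\sum_{k=0}^n\binom nk k^k(n+X_m-k)^{n-k}=\mathbf E\left[(n+X_m+\xi)^n\right].$$

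Finally, $X_m+\xi$ is distributed as $X_{m+1}$. □

We use (2) to define $D_{n,m}$ and $d_{n,m}$ for all real $n>0$. Since $(1+x/n)^n\ge1$ is nondecreasing in $n$ for $x\geq 0$, $D_{n,m}$ is nondecreasing in $n\ge0$.

For $v>-1$, let

$$\phi(v):=\ln(1+v)-v\le0 .$$

The only outside result needed to estimate $D_{n,m}$ is Stirling's formula, $\Gamma(r)=\sqrt{2\pi/r}\,(r/e)^re^{O(1/r)}$. We use it in the form

$$g(r):=\int_{-1}^\infty\frac{e^{r\phi(v)}}{(1+v)^2}\,dv=e^r r^{1-r}\,\Gamma(r-1)=\sqrt{\frac{2\pi}{r}}\;e^{O(1/r)},\qquad r\ge2.\tag{4}$$

For $\widetilde{\mathcal M}_0$ only, we use two more standard facts.

- *Hoeffding's bound* [5]. If $N$ is binomial with parameters $n$ and $p$, then $\mathbf E[e^{\lambda(N-np)}]\le e^{n\lambda^2/8}$ for all real $\lambda$.
- *Prékopa's theorem* [9]. If $f:\mathbb R^2\to[0,\infty)$ is log-concave, then so is $t\mapsto\int f(t,x)\,dx$.

## III. Main Results

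### A. Model Family $\mathcal M_0$

For $\alpha>0$, the constants of [15] are

$$C_\alpha=\frac12+\frac12\sqrt{1+\frac4\alpha},\qquad A_\alpha=C_\alpha+\frac2\alpha,\qquad B_\alpha=\alpha\,C_\alpha^{\alpha+2}e^{-1/C_\alpha}.\tag{5}$$

Parts (i)–(iii) below are [15, Theorem 1].

*Theorem 1:* For every integer $m\ge2$ and every real $n>0$,

$$D_{n,m}=\frac{B_{m/n}^{\,n}}{\sqrt{A_{m/n}}}\left(1+O\left(\frac1{\sqrt m}\right)\right),\tag{6}$$

where the implied constant is absolute. In particular, the following hold as $n,m\to\infty$.

i) If $m=o(n)$, then

$$d_{n,m}=\frac{m-1}2\log\frac nm+\frac m2\log e+\frac{m\log e}3\sqrt{\frac mn}-\frac12-\frac{\log e}4\sqrt{\frac mn}+O\left(\frac{m^2}n+\frac1{\sqrt m}\right).\tag{7}$$

ii) If $m=\alpha n+\ell$, with $\alpha>0$ constant and $\ell=\ell(n)=o(n)$, then

$$d_{n,m}=n\log B_\alpha+\ell\log C_\alpha-\log\sqrt{A_\alpha}-\frac{\ell^2\log e}{2n\alpha^2A_\alpha}+O\left(\frac{|\ell|^3}{n^2}+\frac{|\ell|}n+\frac1{\sqrt n}\right).\tag{8}$$

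iii) If $n=o(m)$, then

$$d_{n,m}=n\log\frac mn+\frac32\,\frac{n(n-1)}m\log e+O\left(\frac1{\sqrt n}+\frac{n^3}{m^2}\right).\tag{9}$$

### B. Discussion of Theorem 1

*Comparison With Earlier Work:* The argument in [15] starts from the generating function of [14] and computes three derivatives at the saddle point. It then needs a general saddle point theorem, a strengthening of that theorem's error term, and a bound on the tails of the contour taken from [3]. None of these is needed here.

We center the real integral (2) near its peak, as in Laplace's method. The centering parameter $\theta$ is the quantity $\gamma_{n,m}$ of [15], with $n$ in place of $n+1$. We then compare the integral with another gamma integral, whose value is known exactly. The comparison holds on the whole range of integration, so no window around the peak has to be chosen and no tail integral has to be estimated.

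*Uniformity:* The main term of (6) is that of (8) with $\ell=0$. Thus the formula found in [15] for $m=\Theta(n)$ gives $d_{n,m}$ with vanishing error whenever $m\to\infty$, however $n$ behaves. The error terms in (7)–(9) that need not vanish come only from truncating Taylor series of (5).

### C. Model Family $\widetilde{\mathcal M}_0$

Now add to $\mathcal A$ a disjoint alphabet $\mathcal B$ of $M$ symbols with known probabilities $q_1,\ldots,q_M$. Put $q=\sum_jq_j$ and $p=1-q$. The family $\widetilde{\mathcal M}_0$ consists of all memoryless models on $\mathcal A\cup\mathcal B$ that agree with these values. Write $d_{n,m,M}=\log D_{n,m,M}$ for its minimax pointwise redundancy. The next lemma and its argument are from [15, Lemma 3].

*Lemma 2:*

$$D_{n,m,M}=\sum_{k=0}^n\binom nk p^kq^{n-k}D_{k,m}.\tag{10}$$

*Proof:* A sequence with $k$ symbols from $\mathcal A$ is specified by their positions and by two subsequences $y\in\mathcal A^k$ and $z\in\mathcal B^{n-k}$. Its maximum likelihood is $p^k\hat P(y)\prod_iq_{z_i}$, where $\hat P(y)$ is the maximum likelihood of $y$ in $\mathcal M_0$. Summing over the positions, $y$, and $z$ gives (10). □

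*Theorem 2:* Let $q$ be bounded away from $0$ and $1$, and let $n\to\infty$.

i$_0$) For constant $m$,

$$d_{n,m,M}=\frac{m-1}2\log\frac{np}2+\log\frac{\sqrt\pi}{\Gamma(m/2)}+O\left(\frac1{\sqrt n}\right).\tag{11}$$

i) For $m\to\infty$ with $m=o(n)$,

$$d_{n,m,M}=\frac{m-1}2\log\frac{np}m+\frac m2\log e-\frac12+\frac{m\log e}3\sqrt{\frac m{np}}+O\left(\frac1{\sqrt m}+\frac{m^2}n\right).\tag{12}$$

ii) For $m=\Theta(n)$, we have $d_{n,m,M}=nK+O(\log n)$, where $\alpha=m/n$ and

$$K=\max_{0\le\kappa\le1}\left\{\kappa\log B_{\alpha/\kappa}-\kappa\log\frac\kappa p-(1-\kappa)\log\frac{1-\kappa}q\right\}.\tag{13}$$

The values at the endpoints are defined by continuity. Moreover, $\log(pB_\alpha)\le K\le\log B_\alpha$.

iii) For $n=o(m)$,

$$d_{n,m,M}=n\log\frac mn+O(n).\tag{14}$$

### D. Discussion of Theorem 2

Theorem 2 contains [15, Theorem 2] and sharpens it in two places, both posed there as open questions.

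First, [15] proves (12) for $m=O(n^a)$ with $a<1/2$. For the remaining $m=o(n)$ it has an additional error $O(\log n)$, which (12) removes.

Second, in Case (ii), [15] gives only the two bounds on $K$. The obstacle was that $m/k$ varies along the sum (10). Since (6) is uniform in that ratio, it yields the value (13).

## IV. Proofs of Main Theorems

### A. Proof of Theorem 1

Put $\alpha=m/n$ and $\theta=1/C_\alpha\in(0,1)$. The equation $C_\alpha^2-C_\alpha=1/\alpha$ says that

$$b:=n\theta^2=m(1-\theta),\tag{15}$$

and it turns (5) into

$$A_\alpha=\frac{2-\theta}{\theta^2},\qquad B_\alpha=\frac{\theta^{-\alpha}e^{-\theta}}{1-\theta}.\tag{16}$$

*Substitution.* By Lemma 1,

$$D_{n,m}=\frac1{\Gamma(m-1)}\int_0^\infty x^{m-2}e^{-x}\left(1+\frac xn\right)^ndx .$$

Set $x=m(1+v)/\theta$. By (15), $x=(m+n\theta)(1+v)$ and $1+x/n=(1+\theta v)/(1-\theta)$. Hence

$$D_{n,m}=\frac{(m/\theta)^{m-1}e^{-m-n\theta}}{\Gamma(m-1)(1-\theta)^n}\int_{-1}^\infty\frac{e^{m\phi(v)+n\phi(\theta v)}}{(1+v)^2}\,dv=\theta B_\alpha^n\;\mathbf E\left[e^{n\phi(\theta V)}\right],\tag{17}$$

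where $V:=X_m/m-1$ has density $e^{m\phi(v)}(1+v)^{-2}/g(m)$.

*Comparison.* The functions $n\phi(\theta v)$ and $b\phi(v)$ agree to second order at $0$. We claim that

$$\left|e^{n\phi(\theta v)}-e^{b\phi(v)}\right|\le4m|v|^3\qquad\text{for all }v>-1.\tag{18}$$

Both exponents are nonpositive, so the left side is at most $1$. As $m\ge2$, this settles $v<-1/2$. For $v\ge-1/2$ we have $1+v\ge1/2$ and $1+\theta v\ge1-\theta$, so

$$\left|\frac d{dv}\bigl(n\phi(\theta v)-b\phi(v)\bigr)\right|=\frac{b(1-\theta)v^2}{(1+v)(1+\theta v)}\le2mv^2 .$$

Integrating from $0$ gives (18), because the exponential function is $1$-Lipschitz on $(-\infty,0]$.

The moments $\mathbf E[X_m^j]=(m-1)m\cdots(m+j-2)$ give $\mathbf E[V^4]=(3m-2)/m^3$. Therefore $\mathbf E|V|^3\le(3/m^2)^{3/4}$, and the right side of (18) has mean $O(m^{-1/2})$. Using (4) and $m+b=m(2-\theta)$, we obtain

$$\mathbf E\left[e^{n\phi(\theta V)}\right]=\frac{g(m+b)}{g(m)}+O\left(\frac1{\sqrt m}\right)=\frac1{\sqrt{2-\theta}}+O\left(\frac1{\sqrt m}\right),$$

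with absolute constants. Since $1<2-\theta<2$ and $\theta/\sqrt{2-\theta}=A_\alpha^{-1/2}$, substitution in (17) proves (6).

*Expansion.* Write $F(\alpha)=\ln B_\alpha$. As $m\to\infty$, (6) reads

$$\ln D_{n,m}=nF(m/n)-\tfrac12\ln A_{m/n}+O(m^{-1/2}).\tag{19}$$

By (16), $F=-\alpha\ln\theta-\ln(1-\theta)-\theta$. The partial derivative of this expression in $\theta$ vanishes by (15), which gives $F'$ below. The relations $(2C_\alpha-1)C_\alpha'=-\alpha^{-2}$ and $A_\alpha=C_\alpha(2C_\alpha-1)$ then give $F''$:

$$F'(\alpha)=\ln C_\alpha,\qquad F''(\alpha)=-\frac1{\alpha^2A_\alpha}.\tag{20}$$

In each case we insert Taylor expansions in (19) and multiply by $\log e$.

CASE: $m=o(n)$

Here $\alpha\to0$, and

$$\ln C_\alpha=-\tfrac12\ln\alpha+\operatorname{arsinh}\left(\tfrac12\sqrt\alpha\right)=-\tfrac12\ln\alpha+\tfrac12\sqrt\alpha+O(\alpha^{3/2}).$$

In particular, $\theta=\sqrt\alpha+O(\alpha)$ and $F(0^+)=0$. Integrating $F'$ and using (16), we find

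$$F(\alpha)=\frac\alpha2\ln\frac1\alpha+\frac\alpha2+\frac{\alpha^{3/2}}3+O(\alpha^{5/2}),\qquad\ln A_\alpha=\ln\frac2\alpha+\frac{\sqrt\alpha}2+O(\alpha).$$

This gives (7), since $n\alpha^{5/2}+\alpha=O(m^2/n)$.

CASE: $m=\alpha n+\ell$

Here $\alpha$ denotes the constant in the statement. By (20) and Taylor's theorem,

$$nF\left(\alpha+\frac\ell n\right)=n\ln B_\alpha+\ell\ln C_\alpha-\frac{\ell^2}{2n\alpha^2A_\alpha}+O\left(\frac{|\ell|^3}{n^2}\right).$$

Also $\ln A_{m/n}=\ln A_\alpha+O(|\ell|/n)$ and $m^{-1/2}=O(n^{-1/2})$. This gives (8).

CASE: $n=o(m)$

Here $u:=1/\alpha=n/m\to0$ and $C_\alpha=1+u-u^2+O(u^3)$. Hence $\ln C_\alpha=u-\frac32u^2+O(u^3)$ and $1/C_\alpha=1-u+O(u^2)$. By (5),

$$F(\alpha)=\ln\alpha+\tfrac32u+O(u^2),\qquad\ln A_\alpha=3u+O(u^2).$$

So (19) equals $n\ln(m/n)+\frac32(n-1)u+O(nu^2+m^{-1/2})$, which gives (9). □

### B. Proof of Theorem 2

If $m=1$, then $d_{n,m,M}=0$ and (11) holds. So let $s:=m-1\ge1$. By Lemma 2, $D_{n,m,M}=\mathbf E[D_{N,m}]$, where $N$ is binomial with parameters $n$ and $p$. The next lemma lets us replace $N$ by its mean $\mu=np$.

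*Lemma 3:*

$$1-\frac{4sq}{np}\le\frac{D_{n,m,M}}{D_{np,m}}\le\exp\left(\frac{s^2}{8np^2}\right).$$

*Proof:* Let $L(t)=\ln D_{t,m}$ for $t>0$. The function $t\ln(1+x/t)$ is the perspective of $\ln(1+x)$, so it is jointly concave in $t,x>0$. Thus $x^{s-1}e^{-x}(1+x/t)^t$, extended by zero outside this quadrant, is log-concave. By Prékopa's theorem, $L$ is concave.

Substituting $x=ty$ in (2) gives

$$D_{t,m}=\frac{t^s}{\Gamma(s)}\int_0^\infty y^{s-1}e^{t\phi(y)}\,dy.\tag{21}$$

This integral is smooth and decreasing in $t$, and it is log-convex by Hölder's inequality. Together with the monotonicity and concavity of $L$, this yields

$$0\le L'(t)\le s/t,\qquad-s/t^2\le L''(t)\le0 .$$

Put $\lambda=L'(\mu)\in[0,s/\mu]$. For every $k\ge0$,

$$1+\lambda(k-\mu)-\frac{4s(k-\mu)^2}{\mu^2}\le\frac{D_{k,m}}{D_{\mu,m}}\le e^{\lambda(k-\mu)}.\tag{22}$$

The upper bound is the tangent line inequality for $L$, and it extends to $k=0$ by monotonicity. For $k\ge\mu/2$, the lower bound follows from Taylor's theorem, $L''\ge-4s/\mu^2$, and $e^z\ge1+z$. For $k<\mu/2$, the left side of (22) is negative.

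Now set $k=N$ and take expectations, using $\operatorname{Var}N=\mu q$ on the left and Hoeffding's bound on the right. □

For $m=o(n)$, constant or not, Lemma 3 gives

$$d_{n,m,M}=d_{np,m}+O(m^2/n).\tag{23}$$

CASE: $m$ constant

Put $y=u/\sqrt t$ in (21), with $t\ge1$. The exponent becomes

$$t\phi(u/\sqrt t)=-\int_0^u\frac{w\,dw}{1+w/\sqrt t}.$$

It lies between $-u^2/2$ and $\phi(u)$, and it exceeds $-u^2/2$ by at most $u^3/\sqrt t$. Hence

$$0\le e^{t\phi(u/\sqrt t)}-e^{-u^2/2}\le u^3(1+u)e^{-u}/\sqrt t .$$

Integrating against $u^{s-1}$ and applying the duplication formula $\sqrt\pi\,\Gamma(s)=2^{s-1}\Gamma(s/2)\Gamma(m/2)$, we get

$$D_{t,m}=\frac{t^{s/2}}{\Gamma(s)}\left(2^{s/2-1}\Gamma(s/2)+O(t^{-1/2})\right)=\left(\frac t2\right)^{s/2}\frac{\sqrt\pi}{\Gamma(m/2)}\left(1+O(t^{-1/2})\right).$$

With $t=np$, (23) gives (11).

CASE: $m\to\infty$, $m=o(n)$

Insert (7), at the real length $np$, in (23). The term of order $\sqrt{m/n}$ is absorbed by the error, because $2\sqrt{m/n}\le1/m+m^2/n$. This gives (12).

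CASE: $m=\Theta(n)$

Let $\Psi(\kappa)=\kappa F(\alpha/\kappa)$, so that $\Psi(0^+)=0$. With $\beta=\alpha/\kappa$ and $\theta=1/C_\beta$, (16) and (20) give $\Psi'(\kappa)=-\ln(1-\theta)-\theta$. Since $1/(1-\theta)=1+\beta+\theta$,

$$0\le\Psi'(\kappa)\le\ln(2+\alpha/\kappa).\tag{24}$$

Let $H(\kappa)$ be the expression maximized in (13). For $1\le k\le n$ we have $1\le A_{m/k}\le A_\alpha=O(1)$. So (6) gives $\ln D_{k,m}=n\Psi(k/n)+O(1)$ uniformly in $k$, and this is trivially true for $k=0$. By Stirling's formula (see also [2, Sec. 11.1]), the logarithm of the $k$th term of (10) is then $nH(k/n)+O(\log n)$, uniformly in $k$. There are $n+1$ terms, so

$$d_{n,m,M}=n\max_{0\le k\le n}H(k/n)+O(\log n).$$

By (24), $|H'(\kappa)|=O(1+|\ln\kappa|+|\ln(1-\kappa)|)$. Thus $H$ varies by $O((\log n)/n)$ on any interval of length $1/n$, and the maximum may be taken over all of $[0,1]$.

Finally, $K\ge H(1)=\log(pB_\alpha)$. Also $K\le\log B_\alpha$, since $\Psi$ is nondecreasing and the quantity subtracted in (13) is a relative entropy, hence nonnegative.

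CASE: $n=o(m)$

As in [15], the last term of (10) and the monotonicity of $D_{k,m}$ give $p^nD_{n,m}\le D_{n,m,M}\le D_{n,m}$. Now (14) follows from (9). □
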